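# The Price of Sequentially Chosen Censoring for Bayesian and Product-Limit Survival Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be i.i.d. with continuous survival function $F_0$, let $F_0(u)>0$, and let each right-censoring time be chosen from the preceding observations by an arbitrary rule. We show that, on the logarithmic scale, the Dirichlet process Bayes estimator of $F_0(u)$ lies with high probability within $O((\log n)^{1/2})$ standard errors of the truth. This order is attained. One sequence of rules, leaving about $n^{1/2}$ subjects at risk at $u$, produces such an error for every $F_0$ with positive Lipschitz hazard rate, and credible and Greenwood intervals then have coverage tending to zero. No confidence interval based on the unordered sample and valid under all rules improves on $(\log n)^{1/2}$ in the worst case. If the order of the observations may be used, the best factor is $(\log n)^{1/4}$, up to a power of $\log\log n$.

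*Key words and phrases.* Survival curve estimator, Dirichlet process, adaptive censoring, minimax rate, likelihood principle.

## 1. Introduction and summary

Susarla and Van Ryzin [17] found the Bayes estimator of a survival curve from right-censored data under a Dirichlet process prior. In [18] they showed that it is consistent and asymptotically normal under i.i.d. censoring, and they closed by pointing to censoring times that are not identically distributed. For i.i.d. censoring the theory is now very complete. There is a law of the iterated logarithm [3] and an exponential inequality [1] for the Kaplan–Meier (KM) estimator, and there are Bernstein–von Mises theorems justifying credible intervals [7, 9]. Time-uniform bands for streaming data are given in [12].

The posterior distribution has the same form when each censoring time is chosen in the light of earlier results. The usual martingale argument then fails, because the number at risk at one age depends on deaths at later ages. Particular schemes of this kind have been studied: staggered entry [15], testing with replacement [5], and allocation rules for discrete distributions [4, 8]. The object of this paper is to find how far the posterior, or Greenwood's formula, can be trusted under an arbitrary scheme, and whether any other method does better.

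The closest earlier results known to us concern linear regression with adaptively chosen covariates, where the standardized error of one coefficient can grow like the square root of the dimension [10, 11]. Our model is infinite dimensional, but the monotonicity of the risk set turns out to make it behave as though its dimension were $\log n$. The bias and loss of level caused by a data-dependent sample size are well known [13, 16], as is the use of weights depending on the order of the observations [2, 6]. Robins and Ritov [14] exhibited a different failure of likelihood-based procedures, caused by high-dimensional covariates.

We now describe the problem. As in [18], $F(s)$ is the probability of $(s,\infty)$ and $[A]$ is the indicator of $A$. The time of interest is scaled to be $u=1$. We observe $Z_i=\min(X_i,Y_i)$ and $\delta_i=[X_i\le Y_i]$, and assume the following.

**(A1)** $X_1,X_2,\dots$ are i.i.d. with continuous survival function $F_0=e^{-\Lambda}$, $F_0(0)=1$, and $\theta=\Lambda(1)\le\tau$ for a constant $\tau\ge1$.

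**(A2)** $Y_i$ is a function of $(Z_j,\delta_j)_{j<i}$ and of a random element independent of the $X$'s. Such a rule is called a *design*.

**(A3)** The prior parameter $\alpha$ is a finite measure on $(0,\infty)$ with $\alpha(1,\infty)>0$.

Let $N_i(s)=\#\{j\le i:Z_j\ge s\}$ and $N=N_n$, and let $D$ be the counting measure of the observed deaths. In product integral form [7], the Bayes estimator is

$$\hat F_\alpha(1)=\prod_{0<s\le1}\Big\{1-\frac{\alpha(ds)+D(ds)}{\alpha[s,\infty)+N(s)}\Big\}.\tag{1.1}$$

Integrals in time are over $[0,1]$ unless otherwise marked. Put

$$\hat\theta=\int\frac{dD}{N},\qquad w=\frac1{N(1)+1},\qquad \sigma^2=\int\frac{dD}{N^2}+w^2.\tag{1.2}$$

Thus $\hat\theta$ is the Nelson–Aalen estimator and $\sigma$ is its usual standard error, with a term added to keep it positive. The logarithms of the Bayes estimator and, when $N(1)\ge1$, of the KM estimator equal $-\hat\theta+O(\sigma)$.

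Section 2 shows that $|\hat\theta-\theta|=O_p(\sigma(\log n)^{1/2})$ under every design. Section 3 gives a design, depending only on $n$, under which this order is attained for every positive Lipschitz hazard rate.

Sections 4 and 5 concern procedures which must be valid for all designs. Section 4 shows that none based on the unordered sample does better in the worst case. This covers Bayes procedures for every prior not depending on the design. Section 5 constructs an estimator which discards some late recruits and has error $O_p(\sigma(\log n)^{1/4}(\log\log n)^3)$, and shows that the exponent $1/4$ cannot be lowered. So the order of the observations, which does not enter the likelihood, changes the best attainable rate.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $\tau$, $\alpha$ and the error probability $\gamma$, but not on $n$ or the design.

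## 2. Rate of convergence under every design

The first lemma, proved in the Appendix, reduces the study of $\hat F_\alpha$ to that of $\hat\theta$.

**LEMMA 2.1.** *Almost surely $\sigma^2\le3$ and $|\log\hat F_\alpha(1)+\hat\theta|\le Cw$. The second bound also holds for the KM estimator if $N(1)\ge1$. The posterior standard deviation of $F(1)$ is at most $C\sigma\hat F_\alpha(1)$.*

Let $x(s)=\Lambda(1)-\Lambda(s)$. We represent the death of subject $i$ at time $Z_i\le1$ by the point $(x(Z_i),N_i(Z_i))$ of $[0,\infty)\times\{1,2,\dots\}$. The product of Lebesgue and counting measure on this space is called *area*, and $\|\cdot\|_2$ refers to it. Define the signed measure $\xi=\xi_n$ by

$$\xi(\varphi)=\sum_{i\le n}\delta_i[Z_i\le1]\,\varphi(x(Z_i),N_i(Z_i))-\int\sum_{j\le N(s)}\varphi(x(s),j)\,d\Lambda(s).\tag{2.1}$$

The subtracted measure is dominated by area.

**LEMMA 2.2.** *For bounded nonrandom $\varphi$ and $z>0$,*

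$$P\{\sup_n|\xi_n(\varphi)|>2\|\varphi\|_2z^{1/2}+\|\varphi\|_\infty z\}\le2e^{-z}.$$

**PROOF.** Given the randomization and the first $i-1$ observations, the function

$$f_i(s)=t\varphi(x(s),N_{i-1}(s)+1)[s\le Y_i\wedge1]$$

is fixed. The variable $\exp\{f_i(X_i)-\int_0^{X_i}(e^{f_i}-1)\,d\Lambda\}$ is the likelihood ratio of the hazard $e^{f_i}d\Lambda$ to $d\Lambda$, so it has conditional mean one. The products of these variables form a martingale.

If $|t|\|\varphi\|_\infty\le1$, the $n$th product is at least $\exp\{t\xi_n(\varphi)-t^2\|\varphi\|_2^2\}$, since $e^y-1-y\le y^2$ for $|y|\le1$. Apply the maximal inequality with $t=\pm\min(z^{1/2}/\|\varphi\|_2,\,1/\|\varphi\|_\infty)$. ∎

For $k\ge1$ and $l,i\ge0$, call $[i2^{l-k},(i+1)2^{l-k})\times\{1,\dots,2^k\}$ a *cell*. It has height $2^k$, area $2^l$ and position $i$.

**LEMMA 2.3.** *With probability at least $1-\gamma/2$, for all $n,k\ge1$, all $0\le x'\le x\le\tau$ and all $a\ge\max\{1,2^k(x-x')\}$,*

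$$|\xi_n([x',x)\times\{1,\dots,2^k\})|\le Ca^{1/2}\{\log(k+2)+\log(1+2^kx/a)\}.\tag{2.2}$$

**PROOF.** Apply Lemma 2.2 to each cell with $z=z_0+2\log\{k(l+1)(i+1)\}$. If $z_0$ is large, then with probability at least $1-\gamma/2$ every cell satisfies $|\xi_n(\text{cell})|\le3\cdot2^{l/2}z$ for all $n$.

The strip in (2.2) is a disjoint union of at most two cells of each area $2^l\le a$ and at most two end pieces. Each end piece lies in a cell of area one, so $|\xi_n(\text{piece})|\le|\xi_n(\text{cell})|+2$. All these cells have $l\le k+\log_2\tau$ and $i\le2^{k-l}x$. Hence $\log(i+1)\le\log(1+2^kx/a)+\log(a/2^l)$. Summing over $l$ gives (2.2). ∎

Define $K$ by $2^{K-1}\le n<2^K$, and put $L=\log(K+2)$. For $k<K$, *block $k$* consists of the integers $2^{k-1}\le y<2^k$. Block $K$ consists of all $y\ge2^{K-1}$. Let $dM=dD-N\,d\Lambda$, and put

$$\lambda_y=\Lambda\{s\le1:N(s)\le y\},\qquad m_y=M\{s\le1:N(s)\le y\}.$$

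The set in braces is empty or is an interval ending at 1. Almost surely no death falls in a closed interval on which $\Lambda$ is constant. Therefore, for $y$ in block $k$,

$$m_y=\xi([0,\lambda_y)\times\{1,\dots,2^k\}).\tag{2.3}$$

Put

$$A_k=2^k\lambda_{2^k},\qquad V=\sum_{k\le K}4^{-k}A_k,\qquad Q_k=\max_{y\in\text{block }k}|m_y|,\qquad Q=\sum_{k\le K}2^{-k}Q_k.$$

Then $A_{k+1}\ge2A_k$, and the rectangle in (2.3) has area at most $A_k$.

Call $k$ *active* if $2^k>N(1)$. For $y$ in an inactive block the set $\{s\le1:N(s)\le y\}$ is empty. The sum of $2^{-k}$ over active $k$ is at most $2w$. On the event of Lemma 2.3, every interval $T\subset\{s\le1:N(s)\le y\}$ with $y$ in block $k$ satisfies

$$2^{-k}|M(T)|\le CL\{2^{-k}+(4^{-k}A_k)^{1/2}\}.\tag{2.4}$$

Finally, if $\psi$ decreases to zero on the positive integers, summation by parts gives

$$\Big|\int_{N\ge1}\psi(N)\,dM\Big|=\Big|\sum_{y\ge1}\{\psi(y)-\psi(y+1)\}m_y\Big|\le\sum_{k\le K}\psi(2^{k-1})Q_k.\tag{2.5}$$

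**LEMMA 2.4.** *On the event of Lemma 2.3, $V\le CL^2\sigma^2$ for all $n$.*

**PROOF.** If $N(1)=0$, then $V\le\tau$ and $\sigma\ge1$. Otherwise (2.4) and (2.5) give

$$V\le2\int\frac{d\Lambda}N=2\int\frac{dD-dM}{N^2}\le2\sigma^2+CLw(w+V^{1/2}).$$

The result follows since $w\le\sigma$. ∎

**THEOREM 2.1.** *Assume (A1)–(A3) and let $0<\gamma<1$. With probability at least $1-\gamma$, simultaneously for all $n\ge2$,*

$$|\hat\theta-\theta|+|\log\hat F_\alpha(1)-\log F_0(1)|\le C\sigma(\log n)^{1/2}.$$

*The KM estimator satisfies the same bound whenever $N(1)\ge1$.*

**PROOF.** By (2.5), $|\hat\theta-\theta|\le2Q+\lambda_0$. Also $\lambda_0\le\tau\sigma$, because $\lambda_0>0$ implies $w=1$. By Lemma 2.1 it suffices to prove $Q\le CK^{1/2}\sigma$. We work on the event of Lemma 2.3.

For each $k$, take the rectangle (2.3) at which $Q_k$ is attained. The binary expansion of its area splits it into cells of distinct areas, each at least $K^2$, and a remaining strip of area at most $\min(A_k,2K^2)$.

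*The strips.* By (2.2), their contribution to $Q$ is at most

$$C\sum_{k\text{ active}}2^{-k}\{1+\min(A_k,K^2)\}^{1/2}\{L+\log(1+A_k)\}.$$

The terms with $A_k\le1$ total at most $CLw$. Since $A_k$ at least doubles at each step, there are at most $CL$ terms with $1<A_k\le K^2$, each at most $CLV^{1/2}$. In the other terms use $2^{-k}\le(V/A_k)^{1/2}$; by doubling, they total at most $CLV^{1/2}$. By Lemma 2.4, the strips contribute at most $CL^3\sigma\le CK^{1/2}\sigma$.

*The cells.* These occur only when $A_k\ge K^2$. If there is no such $k$ we are done. Otherwise these $k$ form a range $k_0\le k\le K$. Put

$$V'=\sum_{k_0\le k\le K}4^{-k}A_k,\qquad l_k=\lfloor\log_2A_k\rfloor.$$

For $p\ge0$, let $R_{k,p}$ be the cell of area $2^{l_k-p}$ in the $k$th decomposition, or the empty set if there is none. Let $\varphi_p=\sum_k\pm2^{-k}[R_{k,p}]$, where the $k$th sign is that of the $m_y$ attaining $Q_k$. The cells contribute $\sum_p\xi(\varphi_p)$ to $Q$.

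The $l_k$ form a strictly increasing sequence in $[0,K+\log_2\tau]$, and the position of $R_{k,p}$ is less than $2^{p+1}$. So for given $K$ and $p$, the function $\varphi_p$ belongs to a nonrandom family with at most $\exp\{CK(p+1)\}$ members. Apply Lemma 2.2 to all of them, for all $K$ and $p$, with $z$ a large multiple of $K(p+1)$. The total exceptional probability is at most $\gamma/2$.

Bounding each intersection by the cell of smaller index gives

$$\|\varphi_p\|_2^2\le2\sum_k\sum_{k'\ge k}2^{-k-k'}\operatorname{area}(R_{k,p})\le4\cdot2^{-p}V'.$$

If $R_{k,p}$ is nonempty, then $K^2\le2^{-p}A_k\le2^{-p}4^kV'$. Hence $\|\varphi_p\|_\infty\le2(2^{-p}V')^{1/2}/K$. It follows that $|\xi(\varphi_p)|\le C(p+1)2^{-p/2}(KV')^{1/2}$, and so

$$Q\le CK^{1/2}(\sigma+V'^{1/2}).\tag{2.6}$$

*The size of $V'$.* If $N(1)=0$, or if $K$ is below a fixed constant, then $V'\le V\le C\sigma^2$ and we are done. Otherwise use (2.5) with $\psi(y)=1/\{y\max(y,2^{k_0})\}$:

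$$V'\le2\int\frac{d\Lambda}{\max(N,2^{k_0})}=2\int\psi(N)(dD-dM)\le2\sigma^2+4\cdot2^{-k_0}Q.$$

Since $2^{-k_0}\le V'^{1/2}/K$, this gives $V'^{1/2}\le2\sigma+4Q/K$. By (2.6), $Q\le CK^{1/2}\sigma+CK^{-1/2}Q$. For large $K$ the last term can be absorbed on the left. ∎

## 3. A design for which the rate is attained

In this section $F_0$ has a hazard rate $h$ with $1/B\le h\le B$ on $[0,1]$. Constants may depend on $B$, and $n$ is large.

Let $\kappa=\lfloor(\log_4n)/20\rfloor$. Starting from $t_0=1$, define windows $J_k=(t_k,t_{k-1}]$ and sample sizes $n_k$, for $1\le k\le\kappa$, by

$$|J_k|=4^kn^{-2/5},\qquad n_k=4^k\lceil n^{1/2}\rceil.$$

The ratio $\eta=|J_k|/n_k\sim n^{-9/10}$ does not depend on $k$. With $p_k=P\{X\in J_k\mid X>t_k\}$, we have

$$p_k\le Cn^{-7/20},\qquad c\eta\le p_k/n_k\le C\eta,\qquad n_kp_k\ge cn^{1/10}.\tag{3.1}$$

All censoring times will lie in $\{t_0,\dots,t_\kappa\}$. A subject *enters* $J_k$ if $X_i>t_k$ and $Y_i\ge t_{k-1}$.

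The experiment can be realized as follows. First generate the histories of all $n$ subjects up to $t_\kappa$. Independently, for each $k$, generate a *stack* of i.i.d. lifetimes conditioned to exceed $t_k$. A subject entering $J_k$ takes the next unused element of stack $k$, dies at that time if it lies in $J_k$, and otherwise survives the window. Let $D_k(r)$ be the number of the first $r$ elements that lie in $J_k$, and put

$$\zeta_k=D_k(n_k)/n_k-p_k.$$

By (3.1), $c\eta\le E\zeta_k^2\le C\eta$ and $E\zeta_k^4\le C\eta^2$. Hölder's inequality then gives

$$E|\zeta_k|\ge c\eta^{1/2}.\tag{3.2}$$

A *doubling design* gives the first $\lfloor n/2\rfloor$ subjects the censoring time $t_\kappa$. It then runs stages $k=1,\dots,\kappa$. In stage $k$ it recruits with censoring time $t_{k-1}$ until at least $n_k$ subjects in all have entered $J_k$. It then chooses $r_k\in\{n_k,2n_k\}$ and continues until at least $r_k$ have entered. Subjects left after the last stage receive the censoring time $t_\kappa$. The design stops if the subjects run out.

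Let $E_n$ be the event that both of the following hold:

- at least $e^{-B}n/4$ of the last $\lceil n/2\rceil$ subjects survive $t_\kappa$;
- $D_k(r)\le2rp_k$ for all $k\le k'\le\kappa$ and $r\in\{n_{k'},2n_{k'}\}$.

**LEMMA 3.1.** *$P(E_n)\to1$ uniformly in $h$. On $E_n$ a doubling design completes all its stages, exactly $r_k$ subjects enter $J_k$, and $\sigma^2\le C\kappa\eta$.*

**PROOF.** Chebyshev's inequality gives $P(E_n^c)\le C\kappa^2n^{-1/10}$.

Suppose that stage $k-1$ ended with $r_{k-1}\le n_k/2$ entrants to $J_{k-1}$. These are all the survivors of $J_k$ so far. On $E_n$ more than half of the first $n_k$ elements of stack $k$ survive, so fewer than $n_k$ subjects have entered $J_k$. Thus stage $k$ ends with exactly $r_k$ entrants, and later stages add none. The stages use at most $2n_\kappa=o(n)$ survivors of $t_\kappa$, so the subjects do not run out.

Window $k$ contributes at most $2r_kp_k/(r_k/2)^2\le C\eta$ to $\sigma^2$. The interval $[0,t_\kappa]$ and the term $w^2$ contribute $O(1/n)$. ∎

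**LEMMA 3.2.** *Let the $d_k$ be functions of the first $\lfloor n/2\rfloor$ observations, with $\max_k|d_k|=o_p(\eta^{1/2})$.*

(a) *If $r_k=n_k$ exactly when $\zeta_k>d_k$, then $P\{\hat\theta-\theta\ge c\kappa\eta^{1/2}\}\to1$.*

(b) *If $r_k=n_k$ exactly when $\zeta_k<d_k$, then $P\{\hat\theta-\theta\le-c\kappa\eta^{1/2}\}\to1$.*

*If all $d_k=0$, the convergence is uniform in $h$.*

**PROOF.** There is no censoring before $t_\kappa$, so $[0,t_\kappa]$ contributes $O_p(n^{-1/2})$ to $\hat\theta-\theta$. Put $e_k=D_k(r_k)/r_k-p_k$, and note that $Ee_k^2\le C\eta$. On $E_n$, window $k$ contributes

$$\sum_{r_k-D_k(r_k)<r\le r_k}\frac1r+\log(1-p_k)=e_k\{1+O(p_k)\}+O(\eta).$$

Hence $\hat\theta-\theta=\sum_ke_k+o_p(\eta^{1/2})$.

Given the $d_k$, the $e_k$ are independent, with second moments at most $C\eta$. If the sample is not doubled, $e_k=\zeta_k$. If it is doubled, $e_k=(\zeta_k+\zeta_k')/2$, where $\zeta_k'$ is an independent copy of $\zeta_k$. In case (a), the conditional mean of $e_k$ is therefore

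$$\tfrac12E(\zeta_k[\zeta_k>d_k])\ge\tfrac14E|\zeta_k|-\tfrac12|d_k|.$$

Now (3.2) and Chebyshev's inequality give (a). Case (b) follows by changing signs. ∎

Let $\hat h$ be $n^{1/3}$ times the proportion dying by $t_\kappa$ among those of the first $\lfloor n/2\rfloor$ subjects who are alive at $t_\kappa-n^{-1/3}$. Let $\mathcal D_n$ be the doubling design with the rule

$$r_k=2n_k\quad\text{if and only if}\quad D_k(n_k)\le n_k\hat h|J_k|.$$

It doubles a sample when there have been no more deaths than predicted. It uses no knowledge of $F_0$.

**THEOREM 3.1.** *Assume (A3), and let $F_0$ have a positive Lipschitz hazard rate on $[0,1]$. Under $\mathcal D_n$, with probability tending to one,*

$$\log F_0(1)-\log\hat F_\alpha(1)\ge c\sigma(\log n)^{1/2},$$

*and the posterior probability of $\{F(1)\ge F_0(1)\}$ is at most $C/\log n$. The displayed bound also holds for the KM estimator. Equal-tailed credible intervals and Greenwood intervals of any fixed level have coverage tending to zero.*

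**PROOF.** The bias and the sampling error of $\hat h$ as an estimator of $h(1)$ are of order $n^{-1/3}$. Also $p_k=h(1)|J_k|\{1+O(n^{-1/3})\}$. So $d_k=\hat h|J_k|-p_k$ satisfies

$$\max_k|d_k|=O_p(n^{-1/3-7/20})=o_p(\eta^{1/2}).$$

Lemmas 3.1 and 3.2(a) give $\hat\theta-\theta\ge c\sigma\kappa^{1/2}$ with probability tending to one, and Lemma 2.1 transfers this to both estimators. In particular $F_0(1)-\hat F_\alpha(1)\ge c\sigma(\log n)^{1/2}\hat F_\alpha(1)$. The bound on the posterior probability now follows from Lemma 2.1 and Chebyshev's inequality. Finally, Greenwood's sum $\int dD/\{N(N-1)\}$ is at most $2\sigma^2$. ∎

## 4. Procedures which ignore the order of the observations

Fix $0<\gamma<1/2$, and let $\mathcal H$ be the class of $F_0$ with hazard rate between $1/2$ and $2$ on $[0,1]$. An interval $I_n$ computed from the observations, possibly with independent randomization, is *valid* if $P\{\theta\in I_n\}\ge1-\gamma$ for every $F_0\in\mathcal H$ and every design. It is *symmetric* if it is unchanged by permuting the pairs $(Z_i,\delta_i)$.

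We use the following random member of $\mathcal H$. Its hazard rate is 1 outside the windows. Given $X>t_k$, its density on $J_k$ is the constant $p_k/|J_k|$. The $p_k$ are independent and uniform on $[\frac34|J_k|,\frac54|J_k|]$. The times of death within a window are then uniform, whatever the value of $p=(p_k)$.

In the next lemma, which is proved in the Appendix, expectations include the average over $p$.

**LEMMA 4.1.** *For $r\in\{n_k,2n_k\}$, $\;E\,|E(\operatorname{sign}\zeta_k\mid D_k(r))|\le Cn^{-1/100}$.*

**LEMMA 4.2.** *Let $P_+$ and $P_-$ be mixtures over pairs consisting of an $F_0\in\mathcal H$ and a design, and let $I_n$ be valid. Suppose that $P_\pm\{\pm(S_n-\theta)\ge\beta_n\}\to1$ for a random variable $S_n$ and a constant $\beta_n$. Suppose also that the laws of $(I_n,S_n)$ under $P_+$ and $P_-$ are within $\epsilon_n$ in total variation. Then*

$$P_+\{|I_n|\ge2\beta_n\}\ge1-2\gamma-\epsilon_n-o(1).$$

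**PROOF.** By validity, both $P_+\{\inf I_n\le S_n-\beta_n\}$ and $P_-\{\sup I_n\ge S_n+\beta_n\}$ are at least $1-\gamma-o(1)$. Transfer the second event to $P_+$ and intersect it with the first. ∎

**THEOREM 4.1.** *There is a $c>0$ such that, for all large $n$ and every valid symmetric $I_n$, some $F_0\in\mathcal H$ and some design satisfy*

$$P\{|I_n|\ge c\sigma(\log n)^{1/2}\}\ge\tfrac12-\gamma.$$

**PROOF.** Let $P_\pm$ be obtained by drawing $p$ and using the doubling design in which $r_k=n_k$ exactly when $\pm\zeta_k>0$. For each fixed $p$ this rule compares an observed count with a constant, so it satisfies (A2).

The pairs $O_k=(r_k,D_k(r_k))$ are independent under each of $P_\pm$. Since $\zeta_k\ne0$ almost surely,

$$|P_+\{O_k=(r,d)\}-P_-\{O_k=(r,d)\}|=P\{D_k(r)=d\}\,|E(\operatorname{sign}\zeta_k\mid D_k(r)=d)|.$$

By Lemma 4.1, the two laws of $(O_1,\dots,O_\kappa)$ are within $C\kappa n^{-1/100}$ in total variation.

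On $E_n$ the unordered sample is determined by the $O_k$, the histories up to $t_\kappa$, and the successive death times in each stack. Indeed, the number censored at $t_{k-1}$ is $r_k-D_k(r_k)-r_{k-1}$, with $r_0=0$, and all other censored subjects are censored at $t_\kappa$. The histories and death times are independent of the $O_k$ and have the same law under $P_+$ and $P_-$. Hence the two laws of the unordered sample are within $o(1)$.

By Lemma 3.2, Lemma 4.2 applies with $S_n=\hat\theta$ and $\beta_n=c\kappa\eta^{1/2}$. On $E_n$ we have $\beta_n\ge c\sigma\kappa^{1/2}$. So the asserted event has $P_+$-probability at least $1-2\gamma-o(1)$, and the same is then true for some fixed $p$. ∎

**REMARK 4.1.** Take $I_n=T_n\pm z_n\sigma$ for a symmetric estimator $T_n$. Theorems 2.1 and 4.1 show that the least $z_n$ for which such an interval can be valid is of exact order $(\log n)^{1/2}$. The Dirichlet Bayes estimator attains this order.

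## 5. Procedures which use the order of the observations

We return to the notation of Section 2. Let $\rho$ be the power of 2 with $\sigma\le\rho<2\sigma$, and put

$$v=\rho^2K^{-1/2},\qquad\Delta=K\rho,\qquad\hat x(s)=\int_{[s,1]}\frac{dD}N.$$

Let $g(s)$ be the least power of 2 such that $g(s)v\ge\max\{\hat x(s),\Delta\}$. Define

$$\tilde\theta=\sum_{i\le n}\frac{\delta_i[Z_i\le1]\,[N_i(Z_i)\le g(Z_i)]}{\min\{N(Z_i),g(Z_i)\}}.\tag{5.1}$$

At each age $s$, this estimator uses only the first $g(s)$ subjects observed to reach that age. Where $N\ge g$ its weights are almost nonrandom, so the design cannot exploit them. The proof shows that $N<g$ can occur in only about $K^{1/2}$ blocks.

**THEOREM 5.1.** *Assume (A1) and (A2), and let $0<\gamma<1$. For all $n\ge n_0(\tau,\gamma)$,*

$$P\{|\tilde\theta-\theta|\le C\sigma(\log n)^{1/4}(\log\log n)^3\}\ge1-\gamma.$$

**PROOF.** We work on the event of Lemma 2.3. Summation by parts as in (2.5), followed by (2.4), the Schwarz inequality and Lemma 2.4, gives

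$$\sup_{s\le1}|\hat x(s)-x(s)|\le\lambda_0+CL\{w+(KV)^{1/2}\}\le CL^2K^{1/2}\sigma\le\Delta\tag{5.2}$$

for large $n$.

Let $k_1$ and $k_2$ be the least integers with $2^{k_1}v\ge\Delta$ and $2^{k_2}v\ge\theta+\Delta$. Since $1/(n+1)\le\rho\le2$, we have $1\le k_1\le k_2\le CK$. For $k_1\le k\le k_2$ put

$$x_k=\Lambda\{s\le1:g(s)\le2^k\},\qquad x_k^0=\min(2^kv,\theta),$$

and let $x_{k_1-1}=x^0_{k_1-1}=0$. By (5.2), $|x_k-x_k^0|\le\Delta$ and $x_{k_2}=\theta$.

Let $\varphi$ equal $2^{-k}$ on $[x_{k-1},x_k)\times\{1,\dots,2^k\}$ for these $k$, and zero elsewhere. Define $\varphi^0$ in the same way from the $x^0_k$. Then

$$\tilde\theta-\theta=\xi(\varphi^0)+\xi(\varphi-\varphi^0)+\int_{N\ge1}\Big(\frac1N-\frac1g\Big)_+dM-\lambda_0.\tag{5.3}$$

To check this, note that the terms from the deaths add up to (5.1). Where $N\ge1$, the compensators add up to $\{\min(N,g)/g+(1-N/g)_+\}\,d\Lambda=d\Lambda$. As before $\lambda_0\le\tau\sigma$, and we bound the other three terms in turn.

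*First term.* The function $\varphi^0$ depends on the data only through $\rho$, which has at most $CK$ possible values. Also $\|\varphi^0\|_2^2\le CKv$ and $\|\varphi^0\|_\infty\le v/\Delta\le v^{1/2}$. Apply Lemma 2.2 to each value of $\rho$ with $z=CL$. Outside a further event of probability $\gamma/2$,

$$|\xi(\varphi^0)|\le CL(Kv)^{1/2}\le CLK^{1/4}\sigma.$$

*Second term.* Moving $x_k^0$ to $x_k$ involves two strips, of heights $2^k$ and $2^{k+1}$ and weights at most $2^{-k}$. Each has width at most $\Delta$ and right end at most $2^{k+1}v$. Use (2.2) with $a=2^{k+1}\Delta\ge1$. Since $\Delta\le2^{k_1}v<2\Delta$,

$$|\xi(\varphi-\varphi^0)|\le Cv^{1/2}\sum_{k\ge k_1}2^{-(k-k_1)/2}(L+k-k_1)\le CL\sigma.$$

*Third term.* This equals $\sum_{y\ge1}M(T_y)/\{y(y+1)\}$, where $T_y$ is the interval $\{s\le1:N(s)\le y<g(s)\}$. By (2.4), block $k$ contributes at most $CL\{2^{-k}+(4^{-k}A_k)^{1/2}\}$. It contributes nothing unless it is active and some $T_y$ in it is nonempty.

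Since $2^{k_1}w\le2K^{3/2}$, there are at most $CL$ active blocks with $k\le k_1+2$. By Lemma 2.4 they contribute at most $CL^3\sigma$.

Now let $k>k_1+2$, let $y$ be in block $k$, and suppose that $s\in T_y$. Then $\hat x(s)>g(s)v/2>yv/2\ge2\Delta$. By (5.2), $\lambda_y\ge x(s)\ge yv/4$, and hence $4^{-k}A_k\ge v/8$. For such a block, $(4^{-k}A_k)^{1/2}\le C4^{-k}A_k\,v^{-1/2}$. These blocks therefore contribute at most

$$CL(w+Vv^{-1/2})\le CL^3K^{1/4}\sigma.$$

Adding the bounds proves the theorem. ∎

**THEOREM 5.2.** *Let $0<\gamma<1/2$. There is a $c>0$ such that, for all large $n$ and every valid $I_n$, symmetric or not, some $F_0\in\mathcal H$ and some design satisfy*

$$P\{|I_n|\ge c\sigma(\log n)^{1/4}\}\ge\tfrac12-\gamma.$$

**PROOF.** We use the windows, stacks and event $E_n$ of Section 3 and the random $p$ of Section 4, with a different design.

The first $\lfloor n/2\rfloor$ subjects, and those left at the end, again receive the censoring time $t_\kappa$. In between, the design keeps a current censoring time, initially 1. In stage $k$ it recruits with the current time until $n_k$ subjects have entered $J_k$. It may then *close* window $k$, which means lowering the current time to $t_k$.

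Put $\epsilon=(1-2\gamma)/8$ and $q=\epsilon\kappa^{-1/2}$. Under $P_\pm$, window $k$ is closed with probability $q(1\pm\operatorname{sign}\zeta_k)$. Under a reference law $P_0$, it is closed with probability $q$. The randomizations are independent.

*The standard error.* As in Lemma 3.1, on $E_n$ all stages are completed, and stage $k$ ends with exactly $n_k$ entrants to $J_k$. A closed window receives no further entrants.

Divide the windows into consecutive runs, ending a run at each closed index and at $\kappa$. A run ending at $k'$ is entered by $n_{k'}$ subjects and has no censoring inside it. It contains at most $2n_{k'}\sum_{k\le k'}p_k\le Cn_{k'}|J_{k'}|$ deaths, so it contributes at most $C\eta$ to $\sigma^2$. With probability tending to one, at most $3q\kappa$ windows are closed, and then

$$\sigma^2\le Cq\kappa\eta.\tag{5.4}$$

*Comparison of the laws.* Let $O_k$ record whether window $k$ is closed. If it is, let $O_k$ also record the outcomes in $J_k$ of the first $n_k$ elements of stack $k$. If it is not, let $O_k$ record $p_k$ and the outcomes in $J_k$ of the whole stack. The $O_k$ are independent. On $E_n$ they determine the ordered sample, together with the histories up to $t_\kappa$.

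The likelihood ratio of $O_k$ under $P_\pm$ relative to $P_0$ is

$$1\pm E(\operatorname{sign}\zeta_k\mid D_k(n_k))\ \text{ if closed},\qquad 1\mp\frac{q\operatorname{sign}\zeta_k}{1-q}\ \text{ otherwise}.$$

By Lemma 4.1, its variance under $P_0$ is at most $Cn^{-1/100}+2q^2$. The $\chi^2$ divergence for $(O_1,\dots,O_\kappa)$ is thus at most $\exp\{2\epsilon^2+o(1)\}-1$. Total variation is at most half the square root of this divergence. So the laws under $P_+$ and $P_-$ are within $2\epsilon+o(1)$.

*Separation.* Let $\tilde p_k=D_k(n_k)/n_k$ for closed windows and $\tilde p_k=p_k$ for the others. Then $S_n=t_\kappa-\sum_k\log(1-\tilde p_k)$ is a function of the $O_k$, and

$$S_n-\theta=\sum_k\zeta_k[k\text{ closed}]+o_p(\eta^{1/2}).$$

Under $P_\pm$ the sum has mean $\pm q\sum_kE|\zeta_k|$ and variance at most $Cq\kappa\eta$. Since $q\kappa\to\infty$, (3.2) shows that Lemma 4.2 applies with $\beta_n=cq\kappa\eta^{1/2}$.

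By (5.4), $\beta_n\ge c\sigma(q\kappa)^{1/2}\ge c\sigma\kappa^{1/4}$ with probability tending to one. The asserted event therefore has $P_+$-probability at least $\frac34(1-2\gamma)-o(1)$, and the same holds for some fixed $p$. ∎

**COROLLARY 5.1.** *Under $\mathcal D_n$ and the hypotheses of Theorem 3.1, the ratio $|\tilde\theta-\theta|/|\log\hat F_\alpha(1)+\theta|$ tends to zero in probability.*

This follows at once from Theorems 3.1 and 5.1.

## Concluding remarks

The designs of Sections 3–5 leave between about $n^{1/2}$ and $n^{11/20}$ subjects at risk at the time of interest. The effect therefore belongs to the end of follow-up, where risk sets of many different sizes contribute comparably to the variance. It does not conflict with [18], where a positive fraction of the sample remains at risk.

Two questions are left open. Theorems 5.1 and 5.2 differ by the factor $(\log\log n)^3$. Also, Theorems 4.1 and 5.2 concern procedures valid under all designs, and say nothing about a procedure built for one known design. Theorem 3.1 does apply to a known design, since the Bayes and KM estimators make no use of that knowledge.

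## Appendix

**PROOF OF LEMMA 2.1.** Almost surely the deaths occur at distinct times, and avoid both 1 and the atoms of $\alpha$. The values of $N$ at the deaths in $[0,1]$ are then distinct integers exceeding $N(1)$. Hence $\int N^{-2}dD\le2w$ and $\sigma^2\le3$. The claim for the KM estimator follows from $|\log(1-1/r)+1/r|\le r^{-2}$ for $r\ge2$.

Put $H(s)=\alpha[s,\infty)+N(s)$. By (1.1), a death at $s$ contributes $\int_{H(s)-1}^{H(s)}dz/z$ to $-\log\hat F_\alpha(1)$. In this range $|z-N(s)|\le C$, and $z\ge cN(s)$ by (A3). The contribution is thus $1/N(s)+O(N(s)^{-2})$.

An atom of $\alpha$ at $s$ contributes $\int_{H(s)-\alpha\{s\}}^{H(s)}dz/z$, and the continuous part $\alpha^c$ contributes $\int d\alpha^c/H$. All denominators here are at least $\alpha(1,\infty)+N(1)\ge c/w$, so these terms total $O(w)$. This proves the bound for $\hat F_\alpha$.

Let $\hat F_\alpha^+$ be the estimator after adding a subject censored at 1. This multiplies the likelihood by $F(1)$, so the posterior second moment of $F(1)$ is $\hat F_\alpha(1)\hat F_\alpha^+(1)$. It also raises each denominator above by one. Therefore

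$$\log\{\hat F_\alpha^+(1)/\hat F_\alpha(1)\}\le C\int N^{-2}dD+Cw^2\le C\sigma^2.$$

The posterior variance is thus at most $\hat F_\alpha(1)^2(e^{C\sigma^2}-1)\le C\sigma^2\hat F_\alpha(1)^2$. ∎

**PROOF OF LEMMA 4.1.** Condition on $D_k(r)=d$ and put $\bar p=d/r$. By sufficiency, $W=D_k(n_k)/n_k-\bar p$ is conditionally independent of $p_k$. It is zero if $r=n_k$. If $r=2n_k$ it is symmetric about zero, as is seen by exchanging the two halves of the sample.

Let $\pi$ be the conditional law of $p_k$, and let $\pi'$ be its reflection about $\bar p$. Since $\zeta_k=W-(p_k-\bar p)$, replacing $\pi$ by $\pi'$ changes the sign of $E(\operatorname{sign}\zeta_k\mid d)$. The absolute value of this expectation is therefore at most the total variation distance between $\pi$ and $\pi'$.

On the support of the prior, $\pi$ has density proportional to $e^{\ell(t)}$, where $\ell(t)=d\log t+(r-d)\log(1-t)$. Put $b=n^{1/200}\eta^{1/2}$, and suppose that $[\bar p-b,\bar p+b]$ lies in that support. There $|\ell'''|\le Cn_k|J_k|^{-2}$, and $\ell'(\bar p)=0$. So for $|z|\le b$,

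$$|\ell(\bar p+z)-\ell(\bar p-z)|\le Cb^3n_k|J_k|^{-2}=Cn^{3/200}(n_k|J_k|)^{-1/2}\le Cn^{-7/200}.$$

The distance is then at most $Cn^{-7/200}+\pi\{|p_k-\bar p|>b\}$.

Unconditionally, $P\{|p_k-\bar p|>b\}\le Cn^{-1/100}$ by Chebyshev's inequality. If $[\bar p-b,\bar p+b]$ is not in the support, then either $|p_k-\bar p|>b$ or $p_k$ is within $2b$ of an end of the support. The latter has probability at most $Cb/|J_k|\le Cn^{-9/200}$. Averaging over $d$ completes the proof. ∎
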